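# Multiplicative bias correction of arbitrary order for discrete kernels, and its gain over the empirical estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Two multiplicative bias correction (MBC) techniques are known to lower the bias of discrete kernel estimators from $O(h)$ to $O(h^2)$. We extend both results to every order $k$, for a class containing the usual normalized discrete kernels and their products. We assume that the probability mass function is positive with bounded ratios between neighbouring cells, and that the bandwidth is small and nonrandom. The bias, variance and mean integrated squared error are expanded with finite-sample remainders. Besides a term in $h^k$, the bias has a term due to empty cells. If the $h^k$ term is not identically zero, the number of observations saved over the empirical estimator at the best bandwidth stays bounded if and only if the $j$th largest probability is $O(j^{-k})$. For tails $x^{-\alpha}$ with $\alpha<k$, this number has order $n^{2(k-\alpha)/\{\alpha(2k-1)\}}$. A correction of infinite order reaches $n^{1/\alpha}$, which is the local minimax order. A normalized estimator attains the local minimax order for every tail allowed by the ratio condition.

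**Keywords** Deficiency · Discrete kernel · Empty cells · Mean integrated squared error · Multiplicative bias correction · Second-order minimaxity

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a probability mass function (pmf) $f$ on a finite or countable set $\mathbb T$. The discrete kernel estimator with bandwidth $h$ is

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\tag{1}$$

where $K_h(x,\cdot)$ is a pmf that concentrates at $x$ as $h\to0$; see Aitchison and Aitken (1976), Wang and van Ryzin (1981) and Kokonendji and Senga Kiessé (2011). Its bias is $O(h)$. Harfouche et al. (2018) applied to (1) the MBC techniques of Terrell and Scott (1980) and of Jones et al. (1995), abbreviated TS and JLN. For four univariate kernels, their Theorems 1 and 2 give nonnegative estimators with bias $O(h^2)$ and variance $f(x)\{1-f(x)\}/n+o(1/n)$.

The empirical estimator is unbiased and has the same leading variance. An expansion with remainder $o(1/n)$ therefore cannot show that a correction improves on it. This paper raises the order of the bias from $h^2$ to $h^k$ for any $k$, and makes the remainders small enough to decide when the higher order pays. For example, if $f(x)\sim c_0x^{-2}$, the usual JLN estimator saves a bounded number of observations. The third-order JLN estimator saves a number of order $n^{1/5}$, and the fully iterated one a number of order $n^{1/2}$. The last order cannot be exceeded uniformly over a multiplicative neighbourhood of $f$.

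The finite-order constructions come from the continuous case. There, MBC for asymmetric kernels was studied by Hirukawa (2010), Funke and Kawka (2015) and Igarashi and Kakizawa (2020a). Higher-order corrections of TS type appear in Igarashi and Kakizawa (2020b), and repeated multiplicative correction is related to boosting (Di Marzio and Taylor 2004). For discrete data, Dong and Simonoff (1995) analysed the TS estimator on increasingly fine tables generated by a smooth density. Huang et al. (2022) and Esstafa et al. (2023) studied further discrete kernels and normalization. To our knowledge, the higher-order discrete expansions, the empty-cell terms and the resulting threshold are new.

Section 2 describes the kernels. Section 3 defines the estimators and states their pointwise and global properties, then treats normalization and the optimal bandwidth. Section 4 works out examples and Sect. 5 concludes. Proofs are collected in the Appendix.

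## 2 Discrete kernel estimator

We regard $\mathbb T$ as a connected graph with at least two points, adjacency $y\sim x$ and graph distance $d(x,y)$. The following condition is assumed throughout, for some constant $L\ge2$.

**A1.** Each point has at most $L$ neighbours. For $0<h\le1/(2L)$, $K_h(x,\cdot)$ is a pmf on $\mathbb T$, and:

(a) $K_h(x,y)=\mathbb I_{y=x}+\sum_{j\ge1}a_j(x,y)h^j$, where $|a_j(x,y)|\le L^j$ and $a:=a_1$ is symmetric;

(b) for each pair $x,y$, either $L^{-1}h^{d(x,y)}\le K_h(x,y)\le Lh^{d(x,y)}$ for all $h$, or $d(x,y)\ge2$ and $K_h(x,y)=0$ for all $h$.

It follows that $a_j(x,y)=0$ for $j<d(x,y)$ and that $1/L\le a(x,y)\le L$ for $y\sim x$. We write

$$K_hv(x)=\sum_yK_h(x,y)v(y),\qquad Av(x)=\sum_ya(x,y)v(y)=\sum_{y\sim x}a(x,y)\{v(y)-v(x)\}.$$

Table 1 lists the four kernels used by Harfouche et al. (2018), on an interval of integers. We divide each by its sum over $y\in\mathbb T$. Part (a) then follows from Cauchy's estimates on a small disc, and part (b) by inspection. Products of these kernels satisfy A1 on the product graph, so multivariate data are covered.

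**Table 1** Kernels satisfying A1 after normalization

| Kernel | Form before normalization | Neighbours | $a(x,y)$ for $y\sim x$ |
|---|---|---|---|
| Triangular (DT), arm $r$ | $\{(r+1)^h-\lvert y-x\rvert^h\}_+$ | $1\le\lvert y-x\rvert\le r$ | $\log\frac{r+1}{\lvert y-x\rvert}$ |
| Dirac uniform (DDU), finite $\mathbb T$ | $(1-h)\mathbb I_{y=x}+\frac h{\lvert\mathbb T\rvert-1}\mathbb I_{y\ne x}$ | $y\ne x$ | $\frac1{\lvert\mathbb T\rvert-1}$ |
| Wang–van Ryzin (WVR) | $\mathbb I_{y=x}+\frac12h^{\lvert y-x\rvert}\mathbb I_{y\ne x}$ | $\lvert y-x\rvert=1$ | $1/2$ |
| Li–Racine (LR) | $h^{\lvert y-x\rvert}$ | $\lvert y-x\rvert=1$ | $1$ |

Let $N_x$ be the count in cell $x$ and $p(x)=N_x/n$ the empirical estimator, so that $\hat f_h=K_hp$. Let $\|\cdot\|$ be the norm of $\ell^2(\mathbb T)$. The mean integrated squared error (MISE) of $p$ is $(1-\|f\|^2)/n$. We define the *gain* of an estimator $\hat f$ by

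$$\Delta_n(\hat f)=\Delta_n(\hat f;f)=n^2\{\operatorname{MISE}(p)-\operatorname{MISE}(\hat f)\}.$$

When $\Delta_n=o(n)$, the empirical estimator needs about $\Delta_n/(1-\|f\|^2)$ further observations to match $\hat f$. This is its deficiency in the sense of Hodges and Lehmann (1970).

For the uncorrected estimator, the Appendix shows that

$$\operatorname{MISE}(\hat f_h)=\operatorname{MISE}(p)+h^2\|Af\|^2+O(h^3+h/n),\tag{2}$$

and that $Af\not\equiv0$ unless $f$ is uniform. For nonuniform $f$, its gain is thus bounded above over all $n$ and all small $h$; compare Ouyang et al. (2006) for finite $\mathbb T$.

## 3 Higher-order MBC for discrete kernel estimators

### 3.1 Estimators

Fix $k\ge2$ and $1=t_1<\dots<t_k$. Put $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$ and $\kappa=\prod_jt_j^{w_j}$. The TS estimator of order $k$ is

$$\tilde f_{TS,k}(x)=\prod_{j=1}^k\{\hat f_{t_jh}(x)\}^{w_j}.\tag{3}$$

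By A1(b) the numbers $\hat f_{t_jh}(x)$ vanish together, and (3) is then defined as zero.

The JLN estimator of order $k$ is $\tilde f_{JLN,k}=g_k$, where

$$g_1=\hat f_h,\qquad g_{j+1}(x)=g_j(x)\,\frac1n\sum_{i=1}^n\frac{K_h(x,X_i)}{g_j(X_i)}.\tag{4}$$

We also consider $\tilde f_{JLN,\infty}=\lim_jg_j$. All these estimators are nonnegative. The case $k=2$, $t_2=1/c$ gives the two corrections of Harfouche et al. (2018).

### 3.2 Asymptotic properties

Our condition on the pmf is the following.

**A2.** $f>0$ on $\mathbb T$, and for some $\rho\ge1$ we have $f(y)\le\rho f(x)$ whenever $y\sim x$.

It holds for all positive pmfs on a finite set and for geometric, negative binomial and power tails. Fix an integer $m\ge2$ and put

$$\sigma(x)=\{f(x)/n\}^{1/2},\qquad\varepsilon(x)=\{1+nf(x)\}^{-m},$$

$$\mathcal R(x)=h^{k+1}f(x)+\sigma(x)\{h^k+h^2\varepsilon(x)\}.$$

Theorems 1–3 hold for all $n\ge2$, all $x\in\mathbb T$ and all $0<h\le h_0$. The number $h_0>0$ and the constants in $O(\cdot)$ depend only on $L,\rho,k,m$ and the $t_j$.

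**Theorem 1** *Assume A1 and A2, and let $2\le k<\infty$.*

*(i) The bias of the TS estimator is*

$$\operatorname{bias}(\tilde f_{TS,k}(x))=h^kb_{TS}(x)+\kappa h\{1-f(x)\}^{n-1}\sum_{y\sim x}a(x,y)f(y)+O(\mathcal R(x)),$$

*where*

$$b_{TS}(x)=(-1)^{k-1}\frac{t_1\cdots t_k}{k!}\,f(x)\,\frac{d^k}{dh^k}\log K_hf(x)\Big|_{h=0}=O(f(x)).$$

*(ii) Its variance is*

$$\operatorname{Var}(\tilde f_{TS,k}(x))=\frac{f(x)}n\big\{1-f(x)+O(h^k+h\varepsilon(x))\big\}.$$

**Theorem 2** *Assume A1 and A2, and let $2\le k<\infty$.*

*(i) The bias of the JLN estimator is*

$$\operatorname{bias}(\tilde f_{JLN,k}(x))=h^kb_{JLN}(x)-hf(x)\sum_{y\sim x}a(x,y)\{1-f(y)\}^{n-1}+O(\mathcal R(x)),$$

*where $b_{JLN}=(-1)^{k-1}f\,A^{k-1}(Af/f)=O(f)$.*

*(ii) Its variance is*

$$\operatorname{Var}(\tilde f_{JLN,k}(x))=\frac{f(x)}n\big\{1-f(x)+O(h^k+h\varepsilon(x))\big\}.$$

*(iii) For $h$ below a threshold depending only on $L,\rho,m$, the iteration (4) converges for every sample. Parts (i) and (ii) then hold for $k=\infty$, with all terms containing $h^k$ deleted.*

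*Proof* See the Appendix for both theorems.

At a fixed point, A2 can be dropped. This covers, for instance, Poisson distributions.

**Corollary 1** *Assume A1 and $f>0$. Fix $x$, $2\le k<\infty$ and $\gamma>0$, and let $h\to0$ with $h\ge n^{-\gamma}$. Then each estimator has bias $h^kb(x)+o(h^k)$, with $b=b_{TS}$ or $b_{JLN}$. If also $h\le n^{-1/\gamma}$, its variance is $f(x)\{1-f(x)\}/n+O(h^k/n)$.*

*Remark 1* For fixed $n$, the bias in Theorems 1 and 2 has exact order $h$. Thus even the $O(h^2)$ statements of Harfouche et al. (2018) need a lower bound on the bandwidth. For $k=2$ and $t_2=1/c$ we obtain

$$b_{TS}=c^{-1}\{l_1^2/(2f)-l_2\},\qquad b_{JLN}=-fA(l_1/f),$$

where $l_j(x)=\sum_ya_j(x,y)f(y)$. These have the form of their coefficients, except that the $l_j$ are exact here and the factor $1/2$ does not multiply $l_2$.

### 3.3 Global property

The terms linear in $h$ come from empty cells. They are exponentially small in $n$ at a fixed point, but an infinite support always contains cells with small expected counts. Define

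$$G_n^{TS}=\kappa n^2\sum_x\sum_{y\sim x}a(x,y)f(x)f(y)\{1-f(x)\}^{n-1},$$

$$G_n^{JLN}=n\sum_x\sum_{y\sim x}a(x,y)f(x)\{1-f(y)\}^{n-2}\{1-f(x)-f(y)+nf(x)f(y)\},$$

$$H_n=\sum_x\frac{nf(x)}{\{1+nf(x)\}^2},\qquad D_n=\sum_x\big[1-\{1-f(x)\}^n\big].$$

Here $D_n$ is the expected number of distinct observed values. From now on, $\tilde f$, $b$ and $G_n$ refer to either technique.

**Theorem 3** *Under A1 and A2, for $2\le k<\infty$, we have $0<G_n=O(H_n)$ and*

$$\operatorname{MISE}(\tilde f)=\frac{1-\|f\|^2}n+h^{2k}\|b\|^2-\frac{2hG_n}{n^2}+O\Big(h^{2k+1}+\frac{h^k}n+\frac{h^2H_n}{n^2}\Big).\tag{5}$$

*For the fully iterated estimator, $\Delta_n(\tilde f_{JLN,\infty})=2hG_n^{JLN}+O(h^2H_n)$.*

*Remark 2* The empty cells lower the MISE. The TS estimator gives mass to empty cells next to occupied ones, and the JLN estimator removes mass from occupied cells next to empty ones. Both effects resemble the discounting of Good (1953). Raising $k$ keeps them at order $h$ while reducing the bias in well-filled cells.

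The next result limits the gain of any estimator. For $\delta>0$, let $\mathcal F_\delta(f)$ be the set of pmfs $f^*$ with $e^{-\delta}f\le f^*\le e^\delta f$.

**Theorem 4** *For every pmf $f$, every $n\ge1$ and every estimator $\hat f$,*

$$\inf_{f^*\in\mathcal F_\delta(f)}\Delta_n(\hat f;f^*)\le\sum_x\min\{4\pi^2\delta^{-2},\,e^\delta nf(x)\}\le C_\delta D_n,$$

*where $C_\delta$ depends only on $\delta$.*

*Proof* See the Appendix for both theorems.

### 3.4 Normalization

The estimators (3) and (4) need not sum to one, and we do not claim (5) for their rescaled versions. We instead construct an estimator that only exchanges mass between neighbours. Let $\psi(j)=1+\frac12+\dots+\frac1j$, with $\psi(0)=0$, and set

$$\tilde f_N(x)=p(x)+\frac hn\sum_{y\sim x}a(x,y)\{\psi(N_y)-\psi(N_x)\}.\tag{6}$$

As in the TS technique, counts are compared on a logarithmic scale. The use of harmonic numbers is borrowed from shrinkage estimation of Poisson means (Hudson 1985). Formula (6) also resembles a linearization of the penalized likelihood estimator of Simonoff (1983).

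**Theorem 5** *Assume A1 and $f>0$, and let $n\ge1$ and $0<h\le L^{-2}$.*

*(i) $\tilde f_N$ is a pmf. With $J_n=\|A\log(1+nf)\|^2$ and $C$ depending only on $L$,*

$$\Delta_n(\tilde f_N)\ge2hL^{-1}(1-\max f)D_n-Ch^2(D_n+J_n).$$

*(ii) Under A2, there are $c,h_2>0$, depending only on $L$ and $\rho$, such that $\Delta_n(\tilde f_N)\ge chD_n$ for all $n\ge1$ and $h\le h_2$.*

*Proof* See the Appendix.

Under A2, every member of $\mathcal F_\delta(f)$ satisfies A2 with $\rho e^{2\delta}$, and its value of $D_n$ is comparable to that of $f$. Theorems 4 and 5 therefore give, for all $n\ge1$,

$$\sup_{\hat f}\ \inf_{f^*\in\mathcal F_\delta(f)}\Delta_n(\hat f;f^*)\asymp D_n,\tag{7}$$

with constants depending only on $L,\rho,\delta$. We call this the local minimax order.

### 3.5 Choice of smoothing parameter

Let $\nu(t)=\#\{x:f(x)>t\}$ be the counting function of occupancy theory (Karlin 1967). Let $\Delta_n^{opt}$ be the supremum of $\Delta_n(\tilde f)$ over $0<h\le h_1$.

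**Theorem 6** *Assume A1 and A2, $2\le k<\infty$ and $b\not\equiv0$. For the JLN estimator, the last condition holds whenever $f$ is not uniform. Let $h_1>0$ be fixed and sufficiently small, depending on $f$ and the estimator.*

*(i) The sequence $\Delta_n^{opt}$ is bounded if and only if $\nu(t)=O(t^{-1/k})$ as $t\to0$. Equivalently, the $j$th largest probability is $O(j^{-k})$.*

*(ii) If $G_n\asymp H_n$ and $G_n/n^{1/k}\to\infty$, then*

$$\Delta_n^{opt}\sim\Big(2-\frac1k\Big)G_nh_n^{opt},\qquad h_n^{opt}=\Big(\frac{G_n}{k\|b\|^2n^2}\Big)^{1/(2k-1)},$$

*and the bandwidth $h_n^{opt}$ attains this gain asymptotically.*

*Proof* See the Appendix.

## 4 Illustrations

For nonuniform binomial distributions, and for geometric and negative binomial distributions, $\nu(t)=O(\log(1/t))$. By Theorem 6, no JLN estimator of finite order has an unbounded gain with small bandwidths. In the last two families, (6) has a gain of order at least $D_n\asymp\log n$ for small fixed $h$. For power tails, the order of the correction changes the rate.

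**Corollary 2** *Let $\mathbb T=\mathbb N$, with the normalized DT, WVR or LR kernel. Let $f>0$ and $f(x)\sim c_0x^{-\alpha}$, with $\alpha>1$. Write $\bar a$ for the value of $\sum_{y\sim x}a(x,y)$ at large $x$. Then $G_n\sim C_*n^{1/\alpha}$, where*

$$C_*^{JLN}=\frac{\bar a\,c_0^{1/\alpha}}\alpha\,\Gamma\Big(1-\frac1\alpha\Big),\qquad C_*^{TS}=\kappa\Big(1-\frac1\alpha\Big)C_*^{JLN}.$$

*For the TS estimator, assume also that $b_{TS}\not\equiv0$.*

*(i) If $2\le k\le\alpha$, then $\Delta_n^{opt}$ is bounded.*

*(ii) If $\alpha<k<\infty$, then*

$$\Delta_n^{opt}\sim\Big(2-\frac1k\Big)\Big(\frac{C_*^{2k}}{k\|b\|^2}\Big)^{1/(2k-1)}n^{\frac{2(k-\alpha)}{\alpha(2k-1)}}.$$

*(iii) For each $\delta>0$ and each sufficiently small fixed $h$, $\Delta_n(\tilde f_{JLN,\infty};f^*)\asymp n^{1/\alpha}$ as $n\to\infty$, uniformly over $f^*\in\mathcal F_\delta(f)$. This is the order (7).*

**Table 2** Order of the best gain of the JLN estimators when $f(x)\sim c_0x^{-\alpha}$

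| $\alpha$ | Uncorrected | $k=2$ | $k=3$ | $k=4$ | $k=\infty$, and (7) |
|---|---|---|---|---|---|
| $3/2$ | bounded | $n^{2/9}$ | $n^{2/5}$ | $n^{10/21}$ | $n^{2/3}$ |
| $2$ | bounded | bounded | $n^{1/5}$ | $n^{2/7}$ | $n^{1/2}$ |
| $3$ | bounded | bounded | bounded | $n^{2/21}$ | $n^{1/3}$ |

## 5 Conclusion

Under A1 and A2, both MBC techniques extend to every order while keeping nonnegativity and the leading variance. When the leading bias coefficient is nonzero, the tail of the pmf determines exactly which orders give an unbounded gain. For power tails, the fully iterated JLN estimator attains the local minimax order.

These gains are of second order in the MISE. The bound (7) concerns neighbourhoods without smoothness constraints, so it does not exclude larger gains on smoother classes. Our bandwidths are nonrandom and use information about $f$; for (6), a bound on $\rho$ suffices. Whether cross-validation preserves the gains is left open.

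## Appendix

Below, $C$ and $c$ are positive constants that may change, and $h_0$ is reduced finitely many times. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $d$ for $d(x,y)$.

### Preliminaries

Put $B=(K_h-I)/h$, so that $B1=0$. By A1,

$$|B(x,y)-a(x,y)|\le2L^2h\quad(d\le1),\qquad 0\le B(x,y)\le Lh^{d-1}\quad(d\ge2).$$

At most $L^j$ points lie at distance $j$ from $x$. Hence, if $|v(y)|\le V\tau^d$ for all $y$, with $\tau\ge1$ fixed and $h\le1/(2L\tau)$, then

$$|Av(x)|+|Bv(x)|\le CV,\quad|(B-A)v(x)|\le ChV,\quad\sum_{y:\,d\ge r}h^d|v(y)|\le2(L\tau h)^rV.\tag{8}$$

For small $h$, the absolute row and column sums of $B$ and of $B-A$ are $O(1)$ and $O(h)$ respectively. Thus $\|K_hf-f\|^2=h^2\|Af\|^2+O(h^3)$, and

$$\sum_x\operatorname{Var}(Bp(x))\le n^{-1}\sum_{x,y}B(x,y)^2f(y)\le C/n.$$

Since $\hat f_h=p+hBp$, the Cauchy–Schwarz inequality gives (2). If $Af\equiv0$, every neighbour of a maximizer of $f$ is also a maximizer, so $f$ is uniform.

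The $w_j$ are Lagrange interpolation weights at zero. Therefore

$$\sum_jw_j=1,\qquad\sum_jw_jt_j^i=0\quad(1\le i<k),\qquad\sum_jw_jt_j^k=(-1)^{k-1}t_1\cdots t_k.\tag{9}$$

For the JLN iteration, let $S=\{x:N_x>0\}$ and $u_0=p$. For $j\ge1$, let $u_j=p/g_j$ on $S$ and $u_j=0$ off $S$. Then $g_{j+1}=g_jK_hu_j$, and so

$$u_{j+1}=\frac{u_j}{K_hu_j}=1-\frac{hBu_j}{K_hu_j}\ \text{ on }S\quad(j\ge0),\qquad g_{j+1}-p=hg_jBu_j\ \text{ on }\mathbb T\quad(j\ge1).\tag{10}$$

For small $h$ we have $K_h(x,x)\ge1/2$. Consequently, for all $j\ge1$,

$$0\le u_j\le2,\qquad|Bu_j|\le C,\qquad g_j\le2^{j-1}K_hp.\tag{11}$$

Finally, let $Z(x)=\mathbb I_{N_x=0}$ and define

$$\xi_{TS}(x)=\kappa Z(x)\sum_{y\sim x}a(x,y)p(y),\qquad\xi_{JLN}(x)=-p(x)\sum_{y\sim x}a(x,y)Z(y).$$

Since $pZ=0$, these equal $\kappa Z\,Ap$ and $-p\,AZ$. With $\theta=1/(2L\rho^6)$, put

$$M_x=\sum_y\theta^dN_y,\qquad Q_x=\sum_y\theta^d\,|p(y)/f(y)-1|.$$

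The triangle inequality gives $N_y\le M_y\le\theta^{-d}M_x$ and $Q_y\le\theta^{-d}Q_x$.

### Proof of Theorems 1 and 2

We combine two deterministic expansions. The first holds for every sample, and the second is sharper when $p$ is close to $f$ near $x$.

**Lemma 1** *For finite $k$,*

$$|\tilde f(x)-p(x)-h\xi(x)|\le Ch^2M_x(1+M_x)^2/n.$$

*Proof* Write $M=M_x$.

*TS estimator.* Let $\mu_y=h^dp(y)\mathbb I_{K_h(x,y)>0}$, $\mu=\sum_y\mu_y$ and $\omega=\sum_j\max(w_j,0)\ge1$. By A1(b),

$$\mu/L\le\hat f_{t_jh}(x)\le L\sum_yt_k^d\mu_y.$$

If $\mu>0$, Jensen's inequality gives

$$\tilde f(x)\le C\mu^{1-\omega}\Big(\sum_yt_k^d\mu_y\Big)^\omega\le C\sum_y(t_k^\omega h)^dp(y).\tag{12}$$

The final bound is trivial if $\mu=0$. By (8) and (12), each of $\tilde f(x)$, $p(x)$ and $\xi(x)$ is $O(M/n)$. This proves the lemma when $hM\ge c$, for any fixed $c>0$.

Now let $hM<c$, with $c$ small. By (8),

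$$\hat f_{t_jh}(x)=p(x)+t_jhAp(x)+O(h^2M/n),\qquad Ap(x)=O(M/n).$$

There are three cases.

- If $x\in S$, then $p(x)\ge1/n$ and $M\ge1$. Thus $\log\{\hat f_{t_jh}(x)/p(x)\}=t_jhAp(x)/p(x)+O(h^2M^2)$, and (9) gives $\tilde f(x)=p(x)\{1+O(h^2M^2)\}$.
- If $x\notin S$ has a neighbour in $S$, then $Ap(x)\ge1/(Ln)$. Thus $\hat f_{t_jh}(x)=t_jhAp(x)\{1+O(hM)\}$, and $\tilde f(x)=h\xi(x)\{1+O(hM)\}$.
- Otherwise $p(x)=\xi(x)=0$, and (12) with (8) for $r=2$ gives $\tilde f(x)\le Ch^2M/n$.

Each case yields the stated bound.

*JLN estimator.* We claim that, for all $x$ and $1\le j\le k$,

$$|1-u_j(x)-Z(x)|\le ChM_x.\tag{13}$$

The left side vanishes off $S$, so let $x\in S$, where $M\ge1$. For $j=1$, use (10) with $K_hp(x)\ge1/(2n)$ and $|Bp(x)|\le CM/n$.

Suppose (13) holds for $j$. If $u_j(x)\ge1/2$, then $K_hu_j(x)\ge1/4$, and (10) and (11) give $|1-u_{j+1}(x)|\le Ch$. If $u_j(x)<1/2$, then (13) forces $hM\ge c$, and the bound $|1-u_{j+1}(x)|\le1$ suffices. This proves the claim.

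By (8) and (13), $Bu_{k-1}(x)=-AZ(x)+O(h(1+M))$. By (8), (10) and (11), $g_{k-1}(x)=p(x)+O(hM/n)$. Substituting in $g_k-p=hg_{k-1}Bu_{k-1}$ completes the proof. □

Let $T$ be the result of applying (3) or (4) with $f$ in place of $p$, and put $\beta=T-f$.

**Lemma 2** *For finite $k$, $|b|\le Cf$ and $\beta=h^kb+O(h^{k+1}f)$. Moreover, there is a constant $\eta\in(0,\theta)$ such that*

$$|\tilde f(x)-p(x)-\beta(x)|\le Ch^kf(x)Q_x\qquad\text{whenever }Q_x\le\eta.$$

*Proof* By A2,

$$f(y)\le\rho^df(x),\qquad|p(y)-f(y)|\le(\rho/\theta)^df(x)Q_x.\tag{14}$$

*TS estimator.* Let $Q_x\le1/2$. For $v\in\{p,f\}$ and complex $z$, put

$$F_v(z)=1+\sum_{j\ge1}z^j\sum_{y:\,d\le j}a_j(x,y)\frac{v(y)}{v(x)}.$$

By A1 and (14), the $j$th coefficient of $F_v$ is at most $C^j$ in modulus, and that of $F_p-F_f$ is at most $C^jQ_x$. On a disc of fixed radius we thus have $|F_v-1|\le1/2$ and $|F_p-F_f|\le Q_x$.

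On a smaller fixed disc, $\Lambda_v(z)=\sum_jw_j\log F_v(t_jz)$ is analytic, with $|\Lambda_v|\le C$ and $|\Lambda_p-\Lambda_f|\le CQ_x$. By (9), its Taylor coefficients of order below $k$ vanish, and the $k$th coefficient of $\Lambda_f$ is $b(x)/f(x)$. Cauchy's estimates give $|b|\le Cf$ and

$$\Lambda_f(h)=h^kb(x)/f(x)+O(h^{k+1}),\qquad|\Lambda_p(h)-\Lambda_f(h)|\le Ch^kQ_x.$$

The lemma follows because $\tilde f-p=p(e^{\Lambda_p(h)}-1)$ and $\beta=f(e^{\Lambda_f(h)}-1)$ at $x$.

*JLN estimator.* Let $\bar u_j$ be the iterates (10) started from $f$, with $S=\mathbb T$. By (8) and (14), $Af/f$ is bounded and $1-\bar u_1=hAf/f+O(h^2)$. Since $1-\bar u_{j+1}=-hB(1-\bar u_j)/K_h\bar u_j$, induction gives

$$1-\bar u_j=(-1)^{j-1}h^jA^{j-1}(Af/f)+O(h^{j+1})\tag{15}$$

uniformly on $\mathbb T$. As $\beta=f(1/\bar u_k-1)$, the first assertion follows.

We next show that, for $1\le j\le k$, there is $\eta_j\in(0,\theta)$ such that, for every $x$,

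$$Q_x\le\eta_j\quad\Longrightarrow\quad|u_j(x)-\bar u_j(x)|\le Ch^jQ_x.\tag{16}$$

Note that $Q_x<1$ implies $x\in S$. For $j=1$, (8) and (14) show that $B(p-f)(x)$ and $K_h(p-f)(x)$ are $O(f(x)Q_x)$. Also $Bf=O(f)$ and $K_hf\ge f/2$. So (10) gives (16) if $\eta_1$ is small.

Assume (16) for $j$, and put $v=u_j-\bar u_j$. Then $|v(y)|\le CQ_y$ for every $y$, since $|v|\le2$ covers the case $Q_y>\eta_j$. Let $Q_x\le\eta_{j+1}:=\theta^j\eta_j$. For $d\le j$ we have $Q_y\le\eta_j$, and hence $|v(y)|\le Ch^jQ_x$. For $d>j$ we use $|v(y)|\le C\theta^{-d}Q_x$ and the last bound in (8) with $r=j+1$. Together these give

$$|Bv(x)|+|K_hv(x)|\le Ch^jQ_x.$$

By (15), $B\bar u_j=O(1)$ and $K_h\bar u_j=1+O(h)$. So (10) gives (16) for $j+1$.

Finally, $\tilde f(x)-p(x)=p(x)\{1/u_k(x)-1\}$. The second assertion follows from (15) and (16) with $j=k$. □

**Lemma 3** *Write $\tilde f=p+\beta+h\xi+R$, with $\beta=0$ when $k=\infty$. Then*

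$$\|\xi(x)\|_2\le C\sigma(x)\varepsilon(x),\qquad\|R(x)\|_2\le C\sigma(x)\{h^k+h^2\varepsilon(x)\},$$

*where $h^\infty=0$. In the case $k=\infty$, the limit defining $\tilde f$ exists.*

*Proof* Put $\lambda=nf(x)$, so that $\sigma(x)=\sqrt\lambda/n$. A binomial variable $N$ with mean $\mu$ satisfies the standard bounds $\mathbb EN^q\le C_q(\mu+\mu^q)$ and $\|N-\mu\|_q\le C_q(1+\sqrt\mu)$ for integers $q\ge1$. We also have $\rho^{-d}\lambda\le nf(y)\le\rho^d\lambda$ and $\sum_y(\theta\rho^6)^d\le2$.

*Finite $k$, $\lambda\le1$.* Jensen's inequality gives $\mathbb EM_x^q\le C\sum_y\theta^d\,\mathbb EN_y^q\le C\lambda$ for $q=1,\dots,6$. Now use Lemma 1, together with $|\xi(x)|\le CM_x/n$, $|\beta(x)|\le Ch^k\sigma(x)$ and $\varepsilon(x)\ge2^{-m}$.

*Finite $k$, $\lambda>1$.* Minkowski's inequality gives $\|M_x\|_q\le C_q\lambda$ and $\|Q_x\|_q\le C_q\lambda^{-1/2}$ for every $q$. Let $\Omega=\{Q_x\le\eta\}$. On $\Omega$, the cell $x$ and its neighbours are occupied because $\eta<\theta$, so $\xi(x)=0$. By Lemma 2,

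$$\|R(x)\mathbb I_\Omega\|_2\le Ch^kf(x)\lambda^{-1/2}=Ch^k\sigma(x).$$

By Lemmas 1 and 2, $|\xi(x)|+h^{-2}|R(x)|$ has $L^4$ norm at most $C\lambda^3/n$. Markov's inequality with $q=8(m+3)$ gives $\Pr(\Omega^c)^{1/4}\le C\lambda^{-m-3}$. By Hölder's inequality, the $L^2$ norm of this variable on $\Omega^c$ is at most $C\lambda^{-m}/n\le C\sigma(x)\varepsilon(x)$.

*The case $k=\infty$.* On the finite set $S$, put $v_j=1/u_j$. By (10), $v_{j+1}=1+hv_jBu_j$. By (11), $|v_{j+1}-1|\le v_j/4$ for small $h$, so $v_j$ eventually enters the cube $[1/2,2]^S$. The map $v\mapsto1+hvB(\mathbb I_S/v)$ preserves this cube and has Lipschitz constant $O(h)$ in the maximum norm. Hence $v_j$ converges to a limit equal to $1+O(h)$.

Off $S$ we have $g_{j+1}=hg_jBu_j$, so $g_j\to0$. Thus $\tilde f$ exists, $\tilde f=p\{1+O(h)\}$, and $K_hu_\infty=1$ on $S$.

Put $z=1-u_\infty$. Then $z=1$ off $S$ and $z=-hBz$ on $S$. With $\vartheta=1/(2L\rho^{m+1})$, define

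$$Y_x=\sup_y\vartheta^dZ(y),\qquad V_x=\sup_y\vartheta^d|z(y)|.$$

Both are at most one. By (8), $|z(y)-Z(y)|\le ChV_y\le Ch\vartheta^{-d}V_x$. Therefore $V_x\le Y_x+ChV_x$, which gives $V_x\le2Y_x$ for small $h$. Another use of (8) yields $Bz(x)=AZ(x)+O(hY_x)$. Passing to the limit in (10),

$$\tilde f(x)-p(x)=-h\tilde f(x)Bz(x)=h\xi(x)+O(h^2p(x)Y_x).$$

Also $|\xi(x)|\le Cp(x)Y_x$. It remains to show that $\|p(x)Y_x\|_2\le C\sigma(x)\varepsilon(x)$. For $\lambda\le1$, use $Y_x\le1$. For $\lambda>1$, use $\|p(x)\|_4\le C\lambda/n$ and

$$\|Y_x\|_4\le\sum_y\vartheta^de^{-nf(y)/4}\le C\lambda^{-m-1}\sum_y(\vartheta\rho^{m+1})^d\le C\lambda^{-m-1}.\qquad\square$$

*Bias.* The bias equals $\beta+h\mathbb E\xi+\mathbb ER$. For $x\ne y$,

$$\mathbb E\{p(x)Z(y)\}=f(x)\{1-f(y)\}^{n-1}.\tag{17}$$

This evaluates $\mathbb E\xi$, and Lemmas 2 and 3 give the bias statements.

*Variance.* Put $W=h\xi+R$, so that $\|W\|_2\le C\sigma(h^k+h\varepsilon)$ at each point. Since $\beta$ is not random,

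$$|\operatorname{Var}\tilde f-\operatorname{Var}p|\le2\sigma\|W\|_2+\|W\|_2^2\le C\sigma^2(h^k+h\varepsilon).$$

This proves Theorems 1 and 2, including the case $k=\infty$. □

### Proof of Corollary 1

If $\mathbb T$ is finite, A2 holds, and we apply the theorems with $m\ge\gamma k$. Otherwise, fix an integer $r>k+\gamma$ and let $U=\{y:d(x,y)<r\}$. Let $f^*$ be the pmf equal to $f$ on $U$ and proportional to $(2L)^{-d}$ outside $U$. It satisfies A2. It has the same $b(x)$ as $f$, because $b(x)$ involves only points within distance $k$ of $x$.

Couple samples from $f$ and $f^*$ so that their counts agree on $U$. Outside an event of probability $O(e^{-cn})$, we have $p\ge f/2$ on $U$. We claim that then $|\tilde f(x)-\tilde f^*(x)|\le Ch^r$.

For TS, the corresponding kernel estimates lie in $[f(x)/4,1]$ and differ by $O(h^r)$, by (8).

For JLN, $u_{j+1}\ge u_j/2$, so $u_j$ and $u_j^*$ are bounded below on $U$ for $j\le k$. They are bounded by $2$ everywhere. We show by induction that

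$$|u_j(y)-u_j^*(y)|\le Ch^{(r-d(x,y))_+}.$$

This is clear for $j=0$ and for $y\notin U$. For $y\in U$, put $s=r-d(x,y)$. The induction hypothesis gives

$$|K_h(u_j-u_j^*)(y)|\le C\sum_{i\ge0}(Lh)^ih^{(s-i)_+}\le Ch^s,$$

and (10) completes the step. The claim follows from $\tilde f(x)=p(x)/u_k(x)$.

Both estimators are always bounded by a constant, by (11) and (12), which do not use A2. Hence $\|\tilde f(x)-\tilde f^*(x)\|_2=O(h^r+e^{-cn})=O(h^r)$, and their means and variances differ by $O(h^r)$. Apply Theorems 1 and 2 to $f^*$ with $m\ge\gamma k$. For the variance, note that $h\le n^{-1/\gamma}$ implies $h^r\le h^k/n$. □

### Proof of Theorem 3

Take $m=2$, so that $\sum_x\sigma^2=1/n$ and $\sum_x\sigma^2\varepsilon=H_n/n^2$. At each point,

$$\mathbb E(\tilde f-f)^2=\operatorname{Var}p+\beta^2+2h\mathbb E\{(p-f)\xi\}+2\mathbb E\{(p-f)R\}+2\beta\,\mathbb EW+\mathbb EW^2.$$

By Lemma 2, $\|\beta\|^2=h^{2k}\|b\|^2+O(h^{2k+1})$. By Lemma 3, the fourth and sixth terms sum to $O(h^k/n+h^2H_n/n^2)$. Since $f\varepsilon\le\sigma$,

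$$|\beta\,\mathbb EW|\le C(h^{2k}f\sigma+h^{k+1}f\sigma\varepsilon)\le C(h^{3k}f^2+h^k\sigma^2),$$

and the sum of this bound also lies within the remainder of (5).

It remains to check that $-n^2\sum_x\mathbb E\{(p-f)\xi\}=G_n$. For TS, $(p-f)\xi=-f\xi$, and (17) applies. For JLN, combine (17) with

$$\mathbb E\{N_x(N_x-1)Z(y)\}=n(n-1)f(x)^2\{1-f(y)\}^{n-2}.$$

This gives

$$\mathbb E[N_x\{N_x-nf(x)\}Z(y)]=nf(x)\{1-f(y)\}^{n-2}\{1-f(x)-f(y)+nf(x)f(y)\},$$

as required. All summands of $G_n$ are positive, and $G_n\le n^2\sum_x\sigma\|\xi\|_2\le CH_n$. The same calculation with $\beta=0$ and $h^k=0$ covers $k=\infty$. □

### Proof of Theorem 4

We use the integration by parts behind the van Trees inequality, with the cosine prior of second-order minimax theory (Levit 1980; Gill and Levit 1995). Let $\zeta_x$, $x\in\mathbb T$, be independent with density

$$\phi(z)=(2/\delta)\cos^2(\pi z/\delta),\qquad|z|\le\delta/2.$$

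Then $\int\phi'^2/\phi=4\pi^2/\delta^2$. The random pmf $f^*(x)=f(x)e^{\zeta_x}/\sum_yf(y)e^{\zeta_y}$ belongs to $\mathcal F_\delta(f)$. Draw the sample $X$ from $f^*$.

The likelihood $\ell=\prod_if^*(X_i)$ satisfies $\partial\ell/\partial\zeta_x=\{N_x-nf^*(x)\}\ell$. Since $\phi$ vanishes at the endpoints, integration by parts in $\zeta_x$ gives

$$U_x:=\mathbb E\{N_x-nf^*(x)\mid X\}=-\mathbb E\{(\phi'/\phi)(\zeta_x)\mid X\}.$$

Jensen's inequality, applied to each representation, yields $\mathbb EU_x^2\le\min\{e^\delta nf(x),4\pi^2/\delta^2\}$. The posterior mean $\bar f=\mathbb E(f^*\mid X)$ minimizes the Bayes risk. Hence

$$\mathbb E\,\Delta_n(\hat f;f^*)\le n^2\big(\mathbb E\|p-f^*\|^2-\mathbb E\|\bar f-f^*\|^2\big)=n^2\,\mathbb E\|p-\bar f\|^2=\sum_x\mathbb EU_x^2.$$

The infimum over $\mathcal F_\delta(f)$ is at most this average. The second inequality of the theorem follows from

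$$\tfrac12\min\{1,nf(x)\}\le P_x:=1-\{1-f(x)\}^n\le\min\{1,nf(x)\}.\tag{18}$$

This completes the proof. □

### Proof of Theorem 5

(i) Since $\psi(j)\le j$ and $h\sum_{y\sim x}a(x,y)\le1$, the estimator is nonnegative. It sums to one because $a$ is symmetric.

Let $N'$ be binomial with parameters $n-1$ and $f(x)$. Summation by parts gives

$$\operatorname{cov}(N_x,\psi(N_x))=nf(x)\{1-f(x)\}\,\mathbb E(N'+1)^{-1}=\{1-f(x)\}P_x.$$

For $y\ne x$, $\mathbb E(N_x\mid N_y)$ decreases in $N_y$, so $\operatorname{cov}(N_x,\psi(N_y))\le0$. Write $\Psi(x)=\psi(N_x)$. Expanding the squared error,

$$\Delta_n(\tilde f_N)=-2h\sum_x\operatorname{cov}(N_x,A\Psi(x))-h^2\,\mathbb E\|A\Psi\|^2\ge\frac{2h}L(1-\max f)D_n-h^2\,\mathbb E\|A\Psi\|^2.$$

With $\lambda=nf(x)$, we claim that

$$\mathbb E\{\Psi(x)-\log(1+\lambda)\}^2\le C\min(1,\lambda).$$

For $\lambda\le1$, use $\Psi(x)\le N_x$. For $\lambda>1$, use $0\le\psi(j)-\log(1+j)\le1$, and apply $\log^2s\le s+1/s$ to $s=(1+N_x)/(1+\lambda)$. Here $\mathbb Es=1$ and $\mathbb E(1/s)\le(1+\lambda)/\lambda\le2$.

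The operator $A$ has norm at most $2L^2$ on $\ell^2(\mathbb T)$. The claim and (18) thus give $\mathbb E\|A\Psi\|^2\le2J_n+CD_n$, which proves (i).

(ii) Under A2, $1-\max f\ge1/(1+\rho)$. For $y\sim x$,

$$|\log\{1+nf(y)\}-\log\{1+nf(x)\}|\le C\min\{1,nf(x)\}.$$

Hence $J_n\le CD_n$, and (ii) follows from (i). □

### Proof of Theorem 6

*The JLN coefficient.* The function $\varphi=Af/f$ is bounded. Suppose that $A^{j+1}\varphi=0$ for some $j\ge1$, and put $v=A^{j-1}\varphi$. Then

$$(I+L^{-2}A)^iv=v+iL^{-2}Av\qquad\text{for all }i\ge1.$$

The left side is bounded in $i$ because $I+L^{-2}A$ is a stochastic matrix. Hence $A^j\varphi=Av=0$. It follows that $b_{JLN}\equiv0$ implies $A\varphi=0$. By symmetry of $a$,

$$\sum_xf\varphi^2=\sum_x\varphi\,Af=\sum_xf\,A\varphi=0.$$

Thus $Af\equiv0$, and $f$ is uniform.

*Part (i).* Choose $h_1\le h_0$ so that the $O(h^{2k+1})$ term in (5) is at most $h^{2k}\|b\|^2/2$. For $h\le h_1$,

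$$\Delta_n(\tilde f)\le-\tfrac12\|b\|^2n^2h^{2k}+Cnh^k+ChH_n.\tag{19}$$

We use two elementary bounds. First, if $\nu(t)=O(t^{-\gamma})$ with $0<\gamma<1$, then

$$H_n\le\sum_x\min\{1,nf(x)\}=n\int_0^{1/n}\nu(t)\,dt=O(n^\gamma).\tag{20}$$

Second, for $n\ge2(1+\rho)$,

$$G_n\ge c\{\nu(1/(2n))-\nu(1/n)\}.\tag{21}$$

Indeed, by A2, each cell with probability in $(1/(2n),1/n]$ contributes at least $c$ to $G_n$. It does so in the role of $x$ for TS and in the role of $y$ for JLN.

Suppose that $\nu(t)=O(t^{-1/k})$, and write $h=sn^{-1/k}$. By (19) and (20), $\Delta_n\le-cs^{2k}+Cs^k+Cs$, which is bounded above.

Conversely, suppose that $\Delta_n^{opt}$ is bounded. Taking $h=n^{-1/k}$ in (5) gives, for large $n$,

$$G_n\le C(n^{1/k}+n^{-1/k}H_n).$$

Assume that $H_n=O(n^\gamma)$ for some $\gamma\le1$; this is true for $\gamma=1$. Then $G_n=O(n^{\gamma'})$, where $\gamma'=\max(1/k,\gamma-1/k)\in(0,1)$. Summing (21) over powers of two gives $\nu(t)=O(t^{-\gamma'})$, and (20) then gives $H_n=O(n^{\gamma'})$. After at most $k$ repetitions, $\gamma'=1/k$.

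*Part (ii).* Since $G_n\le Cn$, we have $h_n^{opt}\to0$. Also

$$\tau_n:=n(h_n^{opt})^k\asymp(G_n^k/n)^{1/(2k-1)}\to\infty,\qquad G_nh_n^{opt}=k\|b\|^2\tau_n^2.$$

With $h=sh_n^{opt}$, formula (5) becomes

$$\frac{\Delta_n(\tilde f)}{G_nh_n^{opt}}=2s-\frac{s^{2k}}k+O\Big(hs^{2k}+\frac{s^k}{\tau_n}+hs\Big).$$

By (19), for large $n$ the left side is negative when $s$ exceeds a fixed $s_0>1$. For $s\le s_0$, the remainder tends to zero uniformly. The limit function has maximum $2-1/k$, attained at $s=1$. □

### Proof of Corollary 2

Condition A2 holds, and $\nu(t)\asymp t^{-1/\alpha}$. Put $x=s(c_0n)^{1/\alpha}$. For fixed $s>0$, $nf(y)\to s^{-\alpha}$ for $y$ within a bounded distance of $x$. The summands of $G_n$ and $H_n$ are bounded by $C\min(1,s^{-\alpha})$. Dominated convergence for the Riemann sums gives

$$\frac{G_n^{JLN}}{(c_0n)^{1/\alpha}}\to\bar a\int_0^\infty s^{-\alpha}e^{-s^{-\alpha}}ds,\qquad\frac{G_n^{TS}}{(c_0n)^{1/\alpha}}\to\kappa\bar a\int_0^\infty s^{-2\alpha}e^{-s^{-\alpha}}ds.$$

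The integrals equal $\Gamma(1-1/\alpha)/\alpha$ and $\Gamma(2-1/\alpha)/\alpha$. In the same way, $H_n\asymp D_n\asymp n^{1/\alpha}$. Parts (i) and (ii) now follow from Theorem 6.

Every $f^*\in\mathcal F_\delta(f)$ satisfies A2 with $\rho e^{2\delta}$ and has $H_n(f^*)\le Cn^{1/\alpha}$. For large $n$, the cells with $1/(2n)<f\le1/n$ give $G_n(f^*)\ge cn^{1/\alpha}$, as in (21). These constants do not depend on $f^*$. The last statement of Theorem 3 then proves (iii) for small fixed $h$. □
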